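\documentclass[10pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\maj}{Maj}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}


\begin{document}

\title{Adaptively Blocked Particle Filtering up to the Sharp Mixing Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Blocking makes the local error of a particle filter independent of the dimension of a dynamic random field, at the price of a bias near the block borders. Bertoli and Bishop (2014) cycle through several partitions and bound the time average of this bias. They assume that the local transition densities lie between $\varepsilon$ and $1/\varepsilon$ with $1-\varepsilon$ of order $\Delta^{-3}$, where $\Delta$ is the neighbourhood size. Here the same algorithm is analysed up to the asymptotically exact threshold $1-\varepsilon\sim\sqrt{\pi/2}\,\Delta^{-3/2}$, beyond which the bias need not decay with the distance to the border. If each site also depends on its own past through a kernel lying between $\delta$ and $1/\delta$, the threshold is multiplied by exactly $\delta^2$. Below the threshold, the bias is bounded at every time and for every sequence of partitions. The sampling error is of order $N^{-1/2}$, uniformly in time and dimension, even if the partitions are chosen by inspecting the particles. We also characterise the graphs on which switching can make the average bias small at all sites. On a $d$-dimensional torus with blocks of at most $b^d$ sites, the best worst-case average bias is of order $(1-\varepsilon)^2/b$.
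\end{abstract}

\section{Introduction}

A particle filter replaces the conditional law of a hidden state, given the observations, by a weighted sample \cite{gordon}. When the dynamics mix, its error is of order $N^{-1/2}$ in the number $N$ of particles, uniformly in time \cite{delmoral}. However, the constant in this bound typically grows exponentially with the dimension of the observations \cite{bickel}, and the method cannot be applied directly to a large random field.

Rebeschini and van Handel \cite{rvh1} showed that localisation can remove this dependence. Their filter cuts the field into blocks and weights each block by its own observations. If the sites interact weakly, the sampling error depends on the size of the blocks and not on that of the field. The cuts cause a bias, which decays exponentially with the distance to the block border.

\subsection{Background: The Motivating Paper}

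Under a fixed partition the same sites always lie on a border. Bertoli and Bishop \cite{bb1} therefore use $m$ partitions in cyclic order. Let $r$ be the interaction range and $\Delta$ the largest size of an interaction neighbourhood. They assume that the local transition densities lie in $[\varepsilon,\varepsilon^{-1}]$ with
\begin{equation}\label{eq:oldcond}
e^{-2r\beta}\triangleq 18\Delta^2(1-\varepsilon^{2\Delta})<1 .
\end{equation}
Their main theorem states that the bias at a site $v$, averaged over one cycle, is at most
\begin{equation}\label{eq:oldbound}
\frac{8e^{-\beta}}{1-e^{-\beta}}(1-\varepsilon^{2\Delta})\,\frac1m\sum_{j=1}^{m}e^{-\beta d(v,\partial K_j(v))},
\end{equation}
where $\partial K_j(v)$ is the border of the block containing $v$ in the $j$th partition. They also state a variance bound, without a detailed proof, under a condition that depends in addition on the number $\Delta_{\mathcal K}$ of blocks adjacent to a block.

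Condition \eqref{eq:oldcond} comes from the Dobrushin comparison argument of \cite{rvh1}, and it requires $1-\varepsilon$ to be below about $1/(36\Delta^3)$. It is also the condition used for the enlarged blocks of \cite{bb2}. For a fixed partition, Rebeschini and van Handel \cite{rvh2} later allowed each site to depend strongly on its own past, provided the interaction between different sites is small enough. Their sampling error is then a power of $1/N$ with an exponent of at most $1/2$. Blocking has since been analysed for smoothing \cite{finke}, for parameter learning \cite{ningionides}, and for a model with time-varying graphs and partitions \cite{ning}. Data-driven partitions are proposed in \cite{min}. To our knowledge, these works neither identify the range of interactions in which blocking works nor bound the error when the partitions depend on the particles.

\subsection{Contribution}

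We leave the algorithm of \cite{bb1} unchanged and work in the larger model class of \cite{rvh2}. That class has a second parameter $\delta\in(0,1]$, and $\delta=1$ gives the setting of \cite{bb1}.

The main result bounds the bias at each time, for an arbitrary sequence of partitions, under the explicit condition \eqref{eq:cond} below. For large $\Delta$ this condition reads
\[
1-\varepsilon<(1-o(1))\sqrt{\pi/2}\;\delta^2\Delta^{-3/2}.
\]
A counterexample shows that the exponent, the factor $\delta^2$ and the constant $\sqrt{\pi/2}$ are all optimal. The gain is already large for small $\Delta$. On the square lattice with $r=1$ and $\delta=1$, condition \eqref{eq:oldcond} needs $\varepsilon>0.9997$, whereas $\varepsilon>0.929$ suffices here. Wherever \eqref{eq:oldcond} holds, the new bound implies \eqref{eq:oldbound}.

Under the same condition we prove a variance bound of order $N^{-1/2}$. It does not involve $\Delta_{\mathcal K}$, and it allows the partitions to be chosen online from the particles. We then determine how much spatial smoothing can be obtained by switching.

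Several ideas are borrowed. The computation tree, and the use of an extra filter step to smooth a sampling error, come from \cite{rvh1}. The square-root gain in the number of interacting variables is due to Barvinok \cite{barvinok}. He proved that the partition function of a sum of Lipschitz functions of independent variables has no zeros for couplings up to order $1/(c\sqrt{k})$, when each function involves $k$ variables and each variable enters $c$ functions. Such zero-free regions are known to imply decay of correlations in many models \cite{regts}. Our Proposition~\ref{prop:influence} follows the pattern of Barvinok's induction. It uses a real martingale estimate in place of his complex one, which gives the exact constant, and it accommodates strong dependence along the time axis.

None of the arguments in \cite{bb1} is used. This matters because the inequality $|ax-b/x|\le|a-b|x^2$ of \cite[Lemma 3]{bb1}, which is used there to change partitions, fails for $a=b$ and $x>1$. The present proof thus also establishes \eqref{eq:oldbound}.

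\subsection{Paper Organization}

Sections 2 and 3 describe the model and the algorithm. Section 4 states the variance bound, the bias bound and the optimality of the threshold, and outlines the proofs. Section 5 discusses spatial smoothing. The bias bound is proved in Section 6, the variance bound in Section 7, and the optimality statements in Section 8.

\section{Problem Setup}

Let $G=(V,E)$ be a finite graph with graph distance $d$, and fix an integer $r\ge1$. Put $N(v)=\{w:d(v,w)\le r\}$ and $N(K)=\bigcup_{v\in K}N(v)$, and suppose that $|N(v)|\le\Delta$ for all $v$. The hidden Markov chain $(X_n)_{n\ge0}$ takes values in a product $\mathbb X=\prod_v\mathbb X^v$ of Polish spaces. Its transition density with respect to $\psi=\bigotimes_v\psi^v$, and the density of the observation $Y_n$ given $X_n$, are
\[
p(x,z)=\prod_{v\in V}p^v(x,z^v),\qquad g(x,y)=\prod_{v\in V}g^v(x^v,y^v).
\]
Each $p^v(x,\cdot)$ is a probability density with respect to $\psi^v$ that depends on $x$ only through $x^{N(v)}$. For $K\subseteq V$ we write $p^K$, $g^K$ and $\psi^K$ for the products over $v\in K$, and $\nu^K$ for the marginal on $K$ of a measure $\nu$. The initial law $\mu=\bigotimes_v\mu^v$ is any product measure, for instance a point mass.

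Following \cite{rvh2}, we assume that there are $\varepsilon\in(0,1)$, $\delta\in(0,1]$ and measurable functions $q^v$ such that
\begin{equation}\label{eq:A}
\varepsilon\,q^v(x^v,z^v)\le p^v(x,z^v)\le\varepsilon^{-1}q^v(x^v,z^v),\qquad \delta\le q^v(x^v,z^v)\le\delta^{-1}
\end{equation}
for all $v,x,z$. Thus $\varepsilon$ limits the interaction between sites, and $\delta$ limits the memory of a single site. Any $\delta>0$ is allowed.

The observations are fixed throughout. They are arbitrary, subject only to $0<\int g^v(z,Y^v_s)\,\psi^v(dz)<\infty$. The object to be approximated is the filter $\pi_n=\mathbf P[X_n\in\cdot\,|\,Y_1,\dots,Y_n]$.

\section{Adaptively Blocked Particle Filtering}

Define the prediction, correction and blocking operators by
\[
(\mathsf P\nu)(dz)=\int p(x,z)\,\nu(dx)\,\psi(dz),\qquad
(\mathsf C_s\nu)(dz)\propto g(z,Y_s)\,\nu(dz),\qquad
\mathsf B(\mathcal K)\nu=\bigotimes_{K\in\mathcal K}\nu^K ,
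\]
where $\mathcal K$ is a partition of $V$. Let $\mathsf S^N\nu$ be the empirical measure of $N$ independent samples from $\nu$, and let $\mathcal K_s$ be the partition used at time $s$. The exact filter, the ideal blocked filter and the blocked particle filter all start from $\mu$ and satisfy
\[
\pi_s=\mathsf C_s\mathsf P\pi_{s-1},\qquad
\tilde\pi_s=\tilde{\mathsf F}_s\tilde\pi_{s-1}\triangleq\mathsf C_s\mathsf B(\mathcal K_s)\mathsf P\tilde\pi_{s-1},\qquad
\hat\pi_s=\mathsf C_s\mathsf B(\mathcal K_s)\mathsf S^N\mathsf P\hat\pi_{s-1}.
\]
The last recursion is the algorithm of \cite{bb1}, written out as Algorithm~\ref{alg:filter}.

\begin{algorithm}
\caption{Adaptively Blocked Particle Filter}\label{alg:filter}
\begin{algorithmic}
\STATE set $\hat\pi_0=\mu$
\FOR{$s=1,2,\dots$}
\STATE draw $x_s(1),\dots,x_s(N)$ from $\mathsf P\hat\pi_{s-1}$, independently given the past
\STATE choose a partition $\mathcal K_s$
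\STATE for $K\in\mathcal K_s$, compute weights $w^K_s(i)\propto g^K(x_s(i),Y_s)$ that sum to one
\STATE set $\hat\pi_s=\bigotimes_{K\in\mathcal K_s}\sum_{i=1}^N w_s^K(i)\,\delta_{x_s^K(i)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We allow $\mathcal K_s$ to depend on the observations and on all particles drawn so far, including those of time $s$. In that case $\tilde\pi_s$ is computed with the partitions actually chosen. To describe the available choices, let $\mathcal B_s$ be a deterministic family of subsets of $V$ that contains every block which may be used at time $s$. Suppose that
\begin{equation}\label{eq:H}
\text{each member of $\mathcal B_s$ has at most $k$ sites, and each site lies in at most $H$ members of $\mathcal B_s$.}
\end{equation}
A prescribed sequence of partitions has $H=1$, and an online choice among $m$ partitions has $H\le m$. A free choice among all connected blocks of at most $k$ sites has $H\le\Delta^{2k}$, because such a block is the range of a lazy walk of length $2k$ started at any of its sites.

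\section{The Main Results}

For probability measures let $\|\nu-\nu'\|=\sup_{|f|\le1}|\nu(f)-\nu'(f)|$. We write $\|\nu-\nu'\|_v$ when $f$ is restricted to functions of $x^v$. For random measures, $\tn{\nu-\nu'}_v$ is the supremum of $\mathbf E[|\nu(f)-\nu'(f)|^2]^{1/2}$ over the same functions of $x^v$. The total error is at most the sum of a bias term and a variance term:
\[
\tn{\pi_n-\hat\pi_n}_v\le\tn{\pi_n-\tilde\pi_n}_v+\tn{\tilde\pi_n-\hat\pi_n}_v .
\]

Put $\alpha_0=0$ and, for $j\ge1$,
\[
\alpha_j=\min\Big\{\sqrt j,\ \sqrt{2(j+1)/\pi}+\tfrac13(1+\log j)\Big\}.
\]
This sequence is increasing, and $\alpha_j\sim\sqrt{2j/\pi}$. Let
\[
\eta=\log\frac1\varepsilon,\qquad J=\log\frac1\delta,\qquad \tau=\tanh J=\frac{1-\delta^2}{1+\delta^2}.
\]
The condition that replaces \eqref{eq:oldcond} is
\begin{equation}\label{eq:cond}
\lambda\triangleq(\Delta+1)\,\alpha_\Delta\,\eta<\delta^2 .
\end{equation}

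\begin{theorem}[Bounding the Variance]\label{thm:variance}
Assume \eqref{eq:A}, \eqref{eq:H} and \eqref{eq:cond}, and let $\kappa\le g^v\le\kappa^{-1}$ for all $v$ and some $\kappa\in(0,1)$. For every rule for choosing the partitions, every $n\ge1$ and every $v\in V$,
\[
\tn{\tilde\pi_n-\hat\pi_n}_v\le C\,k^3(\varepsilon\delta)^{-4k}\kappa^{-2k}\sqrt{\frac{\log(2H)}{N}},
\]
where $C$ depends only on $\varepsilon$, $\delta$ and $\Delta$.
\end{theorem}

In particular, a completely free online choice of connected blocks costs only a factor of order $\sqrt k$ in this bound.

Let $K_s(v)$ be the block of $\mathcal K_s$ that contains $v$, and let $\partial K=\{w\in K:N(w)\not\subseteq K\}$. We measure the depth of $v$ in its block by
\[
R_s(v)=d\big(v,V\setminus K_s(v)\big),\qquad \ell_s(v)=\Big\lceil\frac{R_s(v)}{2r}\Big\rceil\ge1 .
\]
In the bounds below, a term with $\ell_s(v)=\infty$ is read as zero.

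\begin{theorem}[Bounding the Bias]\label{thm:bias}
Assume \eqref{eq:A} and \eqref{eq:cond}. Take any $\rho\in(\tau,1]$ such that
\[
\gamma\triangleq\lambda\,\frac{\rho+\tau}{\rho-\tau}\le\rho,
\qquad\text{and put}\qquad
B=\frac1{1-\gamma}\Big(\frac{2\rho}{\alpha_\Delta}+\frac{4J\gamma}{\lambda}\Big).
\]
For every sequence of partitions, every $n\ge1$ and every $v\in V$,
\[
\|\pi_n-\tilde\pi_n\|_v\le B\max_{1\le s\le n}\gamma^{\ell_s(v)}\rho^{(n-s-\ell_s(v))_+}.
\]
\end{theorem}

The bound holds for each realisation of the partitions. The number $\gamma$ is the rate of decay in space, and $\rho$ is the rate at which an old cut is forgotten. The choice $\rho=1$ is always allowed and gives $\gamma=\lambda/\delta^2<1$. By continuity, every $\rho$ close enough to $1$ is also allowed, and $\gamma<1$ in all cases. When $\delta=1$ we may take $\rho=\gamma=\lambda$, which gives
\[
\|\pi_n-\tilde\pi_n\|_v\le\frac{2(\Delta+1)\eta}{1-\lambda}\max_{1\le s\le n}\lambda^{\max\{n-s,\,\ell_s(v)\}}.
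\]
The bias is then $O(\eta^2)$ even on a border.

\begin{corollary}[Cyclic Switching]\label{cor:cyclic}
In Theorem~\ref{thm:bias}, let $\rho<1$ and let the sequence of partitions have period $m$. For $n\ge m$,
\[
\frac1m\sum_{i=0}^{m-1}\|\pi_{n-i}-\tilde\pi_{n-i}\|_v\le\frac Bm\sum_{j=1}^m\Big(\ell_j(v)+\frac1{1-\rho}\Big)\gamma^{\ell_j(v)}.
\]
\end{corollary}

\begin{proof}
Bound the maximum in Theorem~\ref{thm:bias} by a sum over all lags $t\ge0$, extending the partitions periodically to earlier times. For fixed $t$, the times $n-i-t$ run through one period. Finally, $\sum_{t\ge0}\rho^{(t-\ell)_+}=\ell+1/(1-\rho)$.
\end{proof}

To compare this with \eqref{eq:oldbound}, suppose that $\delta=1$ and that \eqref{eq:oldcond} holds. Then $2\Delta\eta\le\frac{18}{17}(1-\varepsilon^{2\Delta})$, and hence $\lambda\le e^{-2r\beta}/17$. With $\rho=\gamma=\lambda$ we get $B\le\frac94(1-\varepsilon^{2\Delta})$ and $(\ell+\frac1{1-\lambda})\lambda^\ell\le\frac18e^{-2r\beta\ell}$ for $\ell\ge1$. Since $2r\ell_j(v)\ge R_j(v)\ge d(v,\partial K_j(v))+1$, Corollary~\ref{cor:cyclic} gives \eqref{eq:oldbound} with $8/(1-e^{-\beta})$ replaced by $9/32$.

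The next result shows that \eqref{eq:cond} is asymptotically the best possible condition.

\begin{theorem}[Optimality of the Threshold]\label{thm:sharp}
Fix $\delta\in(0,1]$ and $c>\sqrt{\pi/2}\,\delta^2$. Let $\Delta$ be large enough and put $\varepsilon=1-c\Delta^{-3/2}$. There are $n\ge1$ and $a,\kappa>0$ with the following property. For every $L\ge1$ there is a model on a finite tree, with $r=1$, satisfying \eqref{eq:A} and $\kappa\le g^w\le\kappa^{-1}$ for all $w$, together with observations, a site $v$ and a fixed partition, such that
\[
\ell_s(v)=L\quad\text{for all }s,\qquad\text{and}\qquad\|\pi_n-\tilde\pi_n\|_v\ge a .
\]
If $\delta=1$, the same holds at every time $n\ge2$ and from every initial state.
\end{theorem}

Let $\varepsilon_c(\Delta,\delta)$ be the infimum of those $\varepsilon$ for which the bias tends to zero as $\min_s\ell_s(v)\to\infty$, uniformly over graphs, models, observations and times. Theorems~\ref{thm:bias} and~\ref{thm:sharp} together give, for each fixed $\delta$,
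\[
\lim_{\Delta\to\infty}\Delta^{3/2}\big(1-\varepsilon_c(\Delta,\delta)\big)=\sqrt{\pi/2}\;\delta^2 .
\]
This is the threshold for bounds that hold on all graphs and for all observations, as those of \cite{bb1,rvh1} do. We do not determine the threshold for a particular lattice or for typical observations.

\subsection{Proof Strategy}

Both bounds rest on one estimate for finite Gibbs fields, Proposition~\ref{prop:influence}. Dobrushin's method adds up the influences of the $\Delta$ arguments of a transition density. If these arguments are revealed one at a time, their influences become martingale increments, and the total is only of order $\sqrt\Delta$.

\subsubsection{Steps to Prove the Bias Bound}

We represent $\pi_n$ by a Gibbs field on space-time and $\tilde\pi_n$ by a Gibbs field on a tree of blocks. The two fields have a common part, formed by the blocks that contain $v$. We switch off everything else in both fields and bound the effect at $v$. A change of partition needs no separate treatment.

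\subsubsection{Steps to Prove the Variance Bound}

After two ideal filter steps, a sampling error becomes a uniformly small potential on a block. We remove all these potentials from the tree at once. The resulting bound involves the largest error at each depth instead of the sum of the errors. The number of blocks, and the number of ways of choosing them, therefore enter only through a logarithm.

\section{Discussion on the Adaptively Blocked Filter and Spatial Smoothing}

The purpose of switching is to make the average bias small at all sites together. How far this is possible is governed by the quantity
\[
h_k=\min_{\mathbb P}\ \max_{v\in V}\ \mathbb P\big[v\in\partial K(v)\big].
\]
Here $\mathbb P$ ranges over the laws of random partitions into blocks of at most $k$ sites, and $K(v)$ is the block containing $v$. Quantities of this kind appear in graph theory under the name fractional fragility \cite{dvorak}. Let $b_\ell\le\Delta^{2\ell-1}$ be the largest number of sites in a ball of radius $(2\ell-1)r$.

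\begin{theorem}[Optimal Spatial Smoothing]\label{thm:smooth}
Fix $G$, $r$, $k$, and parameters satisfying \eqref{eq:cond}. Consider only partitions whose blocks have at most $k$ sites.
\begin{enumerate}
\item[(a)] There are a model satisfying \eqref{eq:A} and an observation sequence such that, for every sequence of partitions, every $m\ge1$ and every $n>m$,
\[
\max_v\frac1m\sum_{i=0}^{m-1}\|\pi_{n-i}-\tilde\pi_{n-i}\|_v\ge\frac{\eta^2h_k}{16(\Delta+1)^2}.
\]
\item[(b)] There is a sequence of partitions, with some period $m$, such that for every model satisfying \eqref{eq:A}, all observations and all $n\ge m$,
\[
\max_v\frac1m\sum_{i=0}^{m-1}\|\pi_{n-i}-\tilde\pi_{n-i}\|_v\le B\sum_{\ell\ge1}\Big(\ell+\frac1{1-\rho}\Big)\gamma^\ell\min\{1,b_\ell h_k\},
\]
where $\rho<1$, $\gamma$ and $B$ are as in Theorem~\ref{thm:bias}.
\end{enumerate}
\end{theorem}

Consider a family of graphs with a common $\Delta$. By dominated convergence, switching can make the average bias tend to zero as $k\to\infty$, uniformly over the family and over the models, if and only if $h_k\to0$ uniformly over the family. If $\delta=1$, $\lambda\le1/2$ and $b_\ell$ grows polynomially, then both bounds are of order $\eta^2h_k$, with constants depending only on $\Delta$ and on the growth.

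For example, take the torus $(\mathbb Z/M\mathbb Z)^d$ with $k=b^d$, where $M>k$ is a multiple of $b$. Shift a partition into cubes of side $b$ along the diagonal. Each site is then on a border for at most $2dr$ of the $b$ shifts. Conversely, by the Loomis--Whitney inequality \cite{loomis}, any block $K$ meets at least $|K|^{1-1/d}$ lines parallel to some axis. Since $M>k$, each of these lines leaves $K$, so $|\partial K|\ge|K|/b$. Hence
\[
1/b\le h_k\le 2dr/b ,
\]
and the best worst-case average bias is of order $\eta^2/b$. The average distance to the border under these shifts is of order $b$. The average bias is therefore not exponentially small in that distance, contrary to what the informal discussion in \cite[Section 5]{bb1} suggests.

\section{Proof of the Bias Bound}

We write $\osc F=\sup F-\inf F$. We begin with two elementary lemmas. The first is proved by Lindeberg's replacement method, and the second is a form of Birkhoff's contraction estimate \cite{birkhoff}.

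\begin{lemma}\label{lem:martingale}
Let $0=M_0,M_1,\dots,M_j$ be a martingale. Suppose that each increment, given the past, lies in an interval of length $D$. Then $\mathbf E|M_j|\le\alpha_jD/2$.
\end{lemma}

\begin{proof}
We may take $D=2$ and $j\ge1$. Given the past, an increment $\xi$ satisfies $\mathbf E\xi=0$, $\mathbf E\xi^2\le1$ and $|\xi|\le2$. Hence $\mathbf E|M_j|\le\sqrt j$, and also $\mathbf E|\xi|^3\le2$.

Let $Z$ be standard normal, so that $\mathbf E|Z|^3\le2$, and put $u_t(x)=\mathbf E|x+\sqrt tZ|$. The function $u_t''$ is twice the $N(0,t)$ density. Thus $u_t''\ge0$ and $|u_t'''|\le1/(2t)$. Taylor's formula gives
\[
\mathbf Eu_t(x+\xi)\le u_t(x)+\tfrac12u_t''(x)+\frac1{6t}\le\mathbf Eu_t(x+Z)+\frac1{3t}=u_{t+1}(x)+\frac1{3t}.
\]
Since $|x|\le u_1(x)$, iteration gives $\mathbf E|M_j|\le u_{j+1}(0)+\frac13\sum_{t=1}^jt^{-1}$. Finally, $u_{j+1}(0)=\sqrt{2(j+1)/\pi}$.
\end{proof}

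\begin{lemma}\label{lem:tilt}
Let $\nu$ and $\nu'\propto e^h\nu$ be probability measures, with $|h|\le2J$. Then $|\nu'(F)-\nu(F)|\le\tau\osc F$ for every bounded measurable $F$.
\end{lemma}

\begin{proof}
The odds of any event change by a factor of at most $e^{4J}$. Its probability therefore changes by at most $\max_{0\le y\le1}\{ye^{4J}/(1-y+ye^{4J})-y\}=\tanh J$.
\end{proof}

A \emph{field} is a probability measure on a finite product space, with variables indexed by a set $I$, of the form
\[
Q(dx)\propto\exp\Big(\sum_e\Lambda_e(x_e)+\sum_a\phi_a(x_{I_a})\Big)\prod_{i\in I}\nu_i(dx_i).
\]
The reference measures $\nu_i$ are arbitrary finite nonzero measures. Each \emph{link} $\Lambda_e$ is a function of a pair $e$ of variables, and different links have different pairs. Each \emph{potential} $\phi_a$ is a function of the variables in a set $I_a$. The field is \emph{$\lambda$-admissible} if every variable lies in at most two links, $|\Lambda_e|\le J$ for all $e$, and
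\[
\sum_{a:\,i\in I_a}\alpha_{|I_a|-1}\|\phi_a\|_\infty\le\lambda\qquad\text{for all }i\in I .
\]
To \emph{pin} a variable is to fix its value and to absorb each of its links into the reference measure of the other end. The result is a $\lambda$-admissible field on the remaining variables. Conditional expectations are always defined in this way, for every value of the pinned variable.

A \emph{path} is a sequence of steps, each joining two variables of a link or two variables of a potential. Given $\rho,\gamma\in(0,1]$, a path with $a$ link steps and $j$ potential steps has \emph{weight} $\rho^a\gamma^j$. Let $w(i,S)$ be the largest weight of a path from $i$ to the set $S$. It equals $1$ if $i\in S$, and it is $0$ if there is no such path. Pinning cannot increase these weights.

\begin{proposition}[Bounding the Influence of One Variable]\label{prop:influence}
Let $Q$ be $\lambda$-admissible. Let $\rho\in(\tau,1]$ be such that $\gamma=\lambda(\rho+\tau)/(\rho-\tau)<1$, and put $c=\gamma/(\lambda(1-\gamma))$. Let $\Psi$ be a bounded measurable function of $x_S$ that changes by at most $A$ when one variable is changed. Then, for every $i\in I$,
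\begin{equation}\label{eq:influence}
\osc\,Q(\Psi\,|\,x_i=\cdot\,)\le c\,A\,w(i,S).
\end{equation}
Consequently, for every function $f$ of $x_i$ with $|f|\le1$,
\begin{equation}\label{eq:cov}
|\cov_Q(f,\Psi)|\le\tfrac12\,c\,A\,w(i,S).
\end{equation}
\end{proposition}

\begin{proof}
Put $c_1=c\rho/(\rho+\tau)$ and $c_2=c$. Direct substitution gives
\begin{equation}\label{eq:constants}
\frac{b\tau c_1}{\rho}+\frac{\lambda c}{\gamma}=c_b\quad(b=1,2),\qquad 1+\lambda c=\frac{\lambda c}{\gamma}.
\end{equation}
We show that the oscillation in \eqref{eq:influence} is at most $c_bAw(i,S)$ if $i$ lies in at most $b$ links, for $b=1,2$. The proof is by induction on $|I|$, for all $\lambda$-admissible fields and all $\Psi$ at once. When $|I|=1$, only step (i) below is needed.

Let $w'$ be the largest value of $w(j,S)$ over the variables $j\ne i$ that share a link with $i$. Define $w''$ in the same way for potentials, an empty maximum being zero. Fix two values $u,u'$ of $x_i$. We pass from $Q(\Psi|x_i=u)$ to $Q(\Psi|x_i=u')$ by replacing $u$ with $u'$ in three steps. All intermediate fields are $\lambda$-admissible fields on $I\setminus\{i\}$, so the induction hypothesis applies to them and to their pinnings.

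(i) \emph{The function.} Replace $\Psi(u,\cdot)$ by $\Psi'=\Psi(u',\cdot)$. The expectation changes by at most $A\mathbf 1_{i\in S}$.

(ii) \emph{The links.} Replace $u$ by $u'$ in a link $\{i,j\}$. This multiplies the density by a constant times $e^{h(x_j)}$, with $|h|\le2J$, and it leaves the conditional law given $x_j$ unchanged. The variable $j$ has at most one remaining link. By induction, the conditional expectation of $\Psi'$ given $x_j$ has oscillation at most $c_1Aw'$. By Lemma~\ref{lem:tilt}, the expectation of $\Psi'$ changes by at most $\tau c_1Aw'$. There are at most $b$ links to treat.

(iii) \emph{The potentials.} For all $a$ with $i\in I_a$, interpolate linearly from $\phi_a(u,\cdot)$ to $\phi_a(u',\cdot)$. Call the resulting fields $Q_t$, $0\le t\le1$, and put $\dot\phi_a=\phi_a(u',\cdot)-\phi_a(u,\cdot)$. Then
\[
\frac{d}{dt}Q_t(\Psi')=\sum_{a:\,i\in I_a}\cov_{Q_t}(\Psi',\dot\phi_a).
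\]
Fix $a$ and reveal the variables of $I_a\setminus\{i\}$ one at a time. The successive conditional expectations of $\Psi'-Q_t(\Psi')$ form a martingale, whose last term we call $M$. Apply the induction hypothesis to $Q_t$ with the variables already revealed pinned. It shows that each increment, given the past, lies in an interval of length $cAw''$. Since $\dot\phi_a$ is a function of the revealed variables, Lemma~\ref{lem:martingale} gives
\[
|\cov_{Q_t}(\Psi',\dot\phi_a)|=|Q_t(M\dot\phi_a)|\le2\|\phi_a\|_\infty\cdot\tfrac12\alpha_{|I_a|-1}\,cAw'' .
\]
Summing over $a$ and integrating over $t$ gives a change of at most $\lambda cAw''$.

The total change is at most $A(\mathbf 1_{i\in S}+b\tau c_1w'+\lambda cw'')$. If $i\notin S$, then $w'\le w(i,S)/\rho$ and $w''\le w(i,S)/\gamma$, and the first identity in \eqref{eq:constants} closes the induction. If $i\in S$, then $w',w''\le1=w(i,S)$, and the two identities together close it.

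Finally, $|\cov_Q(f,\Psi)|\le Q\big(|Q(\Psi|x_i)-Q(\Psi)|\big)$, which is at most half the oscillation in \eqref{eq:influence}.
\end{proof}

We now represent the two filters as fields. Fix $n$, $v$ and the partitions, and set $\mathcal K_0=\{V\}$.

The \emph{space-time field} has a variable $(s,w)$ for each $0\le s\le n$ and $w\in V$. Its reference measures are $\nu_{0,w}=\mu^w$ and $\nu_{s,w}=g^w(\cdot,Y_s^w)\psi^w$ for $s\ge1$. For $s\ge1$ and $u\in V$, the \emph{factor} $(s,u)$ consists of
\begin{itemize}
\item the link $\log q^u$ between $(s-1,u)$ and $(s,u)$, and
\item the potential $\log(p^u/q^u)$ on $(s,u)$ and the variables $(s-1,w)$, $w\in N(u)$.
\end{itemize}
By Bayes' formula, the marginal of this field at time $n$ is $\pi_n$.

The \emph{tree field} is the computation tree of \cite{rvh1}, with changing partitions. A \emph{node} at time $s\ge0$ is a sequence $\mathbf U=(U_n,\dots,U_s)$ such that $U_n=K_n(v)$ and, for $t<n$, $U_t$ is a block of $\mathcal K_t$ that meets $N(U_{t+1})$. Its \emph{depth} is $n-s$, and its children are its extensions by one block. The node carries a variable $(\mathbf U,w)$ with reference measure $\nu_{s,w}$ for each $w\in U_s$. If $s\ge1$, it also carries a copy of the factor $(s,u)$ for each $u\in U_s$. In this copy, $(s,u)$ is replaced by $(\mathbf U,u)$, and $(s-1,w)$ is replaced by the variable with site $w$ in the child whose last block is $K_{s-1}(w)$.

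\begin{lemma}\label{lem:tree}
Both fields are $\lambda$-admissible, with $\lambda$ as in \eqref{eq:cond}. The marginal of the tree field on its root node is $\tilde\pi_n^{K_n(v)}$.
\end{lemma}

\begin{proof}
In either field, a variable lies in at most one factor of its own time and in at most $\Delta$ factors of the next time. It lies in at most two links. Each potential is bounded by $\eta$ and has at most $\Delta+1$ variables. This proves admissibility.

For $K\in\mathcal K_s$ and any probability measure $\nu$,
\begin{equation}\label{eq:blockstep}
(\tilde{\mathsf F}_s\nu)^K(dz)\propto\Big(\int p^K(x,z)\,\nu(dx)\Big)\prod_{u\in K}\nu_{s,u}(dz^u).
\end{equation}
The function $p^K(\cdot,z)$ depends only on the sites in $N(K)$, and $\tilde\pi_{s-1}$ is a product over $\mathcal K_{s-1}$. Consider the subtree formed by a node $(U_n,\dots,U_s)$ and its descendants. By induction on $s$, integrating out the descendants leaves a multiple of $\tilde\pi_s^{U_s}$.
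\end{proof}

\subsection{Proof of Theorem \ref{thm:bias}}

Write $\ell_s=\ell_s(v)$, and put
\[
\omega_s=\gamma^{\ell_s}\rho^{(n-s-\ell_s)_+},\qquad \omega=\max_{1\le s\le n}\omega_s .
\]
Call the factor $(s,u)$ of the space-time field \emph{inner} if $u\in K_s(v)$. Call the nodes $(K_n(v),\dots,K_s(v))$ of the tree \emph{principal}, and call their factors inner. All other factors, in either field, are \emph{outer}.

The projection $(\mathbf U,w)\mapsto(s,w)$, where $s$ is the time of $\mathbf U$, is injective on the variables of the principal nodes and their children. It preserves the reference measures, and it maps the inner factors of the tree bijectively onto the inner factors of the space-time field. Once the outer factors are deleted, the two fields therefore give the same law to the variable at time $n$ and site $v$.

\emph{Paths in the space-time field.} Consider a path from $(n,v)$ with $a$ link steps and $j$ potential steps. Every step changes the time by at most one. A link step does not change the site. A potential step moves the site by at most $2r$, and by at most $r$ if it changes the time. Let $(s,u)$ be an outer factor, so that $d(v,u)\ge R_s(v)$.

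Suppose that the path ends at $(s,u)$ or at $(s-1,u)$. Then $j\ge\ell_s$ and $a+j\ge n-s$. Since $\gamma\le\rho\le1$, its weight satisfies
\begin{equation}\label{eq:path}
\rho^a\gamma^j\le\gamma^{\ell_s}\rho^{a+j-\ell_s}\le\omega_s .
\end{equation}
Suppose instead that it ends at $(s-1,w)$ with $w\in N(u)$. Then $2rj\ge R_s(v)-r$, so $j\ge\ell_s-1$. If $a=0$, some potential step changes the time, and then $j\ge\ell_s$. In all cases $a+j\ge\max\{n-s,\ell_s\}$, so the weight is at most
\[
\gamma^{\ell_s-1}\rho^{a+j-\ell_s+1}\le(\rho/\gamma)\,\omega_s .
\]

\emph{Paths in the tree field.} The variables of an outer factor lie in nodes that are not principal. Consider a path to one of them from the root variable at $v$, and stop it when it first enters such a node. That node is a child of a principal node, at some time $s\ge1$. The stopped path thus projects to a space-time path that ends at $(s,u)$ with $u\notin K_s(v)$. By \eqref{eq:path}, the weight of the original path is at most $\omega$.

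\emph{Deleting the outer factors.} In either field, let $\Psi_1$ be the sum of the outer links and $\Psi_2$ the sum of the outer potentials. Changing one variable changes $\Psi_1$ by at most $4J$ and $\Psi_2$ by at most $2(\Delta+1)\eta$. Multiply all outer links and potentials by $t\in[0,1]$. The resulting fields $Q_t$ are $\lambda$-admissible. Let $f$ be a function of the variable at time $n$ and site $v$, with $|f|\le1$. By \eqref{eq:cov} and the bounds on paths,
\[
\Big|\frac d{dt}Q_t(f)\Big|=|\cov_{Q_t}(f,\Psi_1+\Psi_2)|\le\frac c2\Big(4J+2(\Delta+1)\eta\,\frac\rho\gamma\Big)\omega=\frac B2\,\omega .
\]
At $t=1$ the two fields give $\pi_n(f)$ and $\tilde\pi_n(f)$, and at $t=0$ they give the same value. Hence $|\pi_n(f)-\tilde\pi_n(f)|\le B\omega$. \qed

\section{Proof of the Variance Bound}

In this section $C$ denotes constants that depend only on $\varepsilon$, $\delta$ and $\Delta$. Put $\Gamma=(\varepsilon\delta)^{-k}$ and $W=\kappa^{-2k}$, so that $\Gamma^{-1}\le p^K\le\Gamma$ whenever $|K|\le k$. The first lemma controls a product of blocks that are built from the same particles.

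\begin{lemma}[Bounding the Sampling Error]\label{lem:sampling}
Let $x(1),\dots,x(N)$ be independent with law $\nu$, and let $U_1,\dots,U_l$ be disjoint sets of at most $k$ sites. Put $g_j=g^{U_j}(\cdot,Y_s)$, and define probability measures
\[
\mu_j\propto g_j\,\nu^{U_j},\qquad \hat\mu_j\propto\sum_{i=1}^Ng_j(x(i))\,\delta_{x^{U_j}(i)} .
\]
For every measurable $F$ with $|F|\le1$ and every $p\ge2$,
\[
\big\|(\textstyle\bigotimes_j\hat\mu_j)(F)-(\bigotimes_j\mu_j)(F)\big\|_{L^p}\le C\,l\,W\sqrt{p/N}.
\]
\end{lemma}

\begin{proof}
We may assume that $N\ge2$. Put $Z=(\bigotimes_j\hat\mu_j)(F)$. Each normalised weight is at most $W/N$. Deleting one particle therefore changes each $\hat\mu_j$ by at most $2W/N$ in norm, and replacing one particle changes $Z$ by at most $a=4lW/N$. McDiarmid's inequality \cite{mcdiarmid} gives $\mathbf P[|Z-\mathbf EZ|>y]\le2\exp(-2y^2/(Na^2))$. Hence $\|Z-\mathbf EZ\|_{L^p}\le ClW\sqrt{p/N}$.

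To estimate $\mathbf EZ$, sample from $\bigotimes_j\hat\mu_j$ by rejection. For $j=1,\dots,l$ in turn, draw uniform indices $i$ until one is accepted, with acceptance probability $\kappa^{|U_j|}g_j(x(i))\in[1/W,1]$, and record $x^{U_j}(i)$. If every draw used a fresh sample from $\nu$ instead, the output would have law $\bigotimes_j\mu_j$. The total number $T$ of draws would then be a sum of $l$ geometric variables with means at most $W$, so $\mathbf ET^2\le2l^2W^2$.

Couple the two procedures so that they agree until an index is repeated, the indices being independent of the second procedure. A repetition occurs among the first $T$ indices with probability at most $\mathbf ET^2/(2N)\le l^2W^2/N$. Therefore
\[
|\mathbf EZ-(\textstyle\bigotimes_j\mu_j)(F)|\le2\min\{1,l^2W^2/N\}\le2lW/\sqrt N .\qedhere
\]
\end{proof}

Introduce two auxiliary sequences by $\check\pi_0=\bar\pi_0=\mu$ and
\[
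\check\pi_s=\tilde{\mathsf F}_s\hat\pi_{s-1},\qquad\bar\pi_s=\tilde{\mathsf F}_s\check\pi_{s-1}\qquad(s\ge1).
\]
Both are products over $\mathcal K_s$. Fix $n$ and $v$. For $0\le t<n$, let $E_t$ be the largest value of $\|\check\pi^K_{n-t}-\bar\pi_{n-t}^K\|$ over the last blocks $K$ of the nodes at depth $t$. Note that $E_{n-1}=0$, and set $E_n=0$.

\begin{lemma}\label{lem:maximal}
For $0\le t\le n$ we have $\|E_t\|_{L^2}\le Ck^{3/2}\Gamma^2W\sqrt{(t+1)\log(2H)/N}$.
\end{lemma}

\begin{proof}
Let $s=n-t\ge2$. A \emph{configuration} consists of a set $K\in\mathcal B_s$ and disjoint sets $U_1,\dots,U_l\in\mathcal B_{s-1}$ that cover $N(K)$ and each meet it. Thus $l\le k\Delta$. Fix a configuration. Define $\mu_j$ and $\hat\mu_j$ as in Lemma~\ref{lem:sampling}, from $\nu=\mathsf P\hat\pi_{s-2}$ and the particles and observations of time $s-1$. Put
\[
a(z)=(\textstyle\bigotimes_j\mu_j)\big(p^K(\cdot,z)\big),\qquad \hat a(z)=(\bigotimes_j\hat\mu_j)\big(p^K(\cdot,z)\big).
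\]
Let $\varsigma$ be the probability measure proportional to $\prod_{u\in K}\nu_{s,u}$, and put $e=2\Gamma\,\varsigma(|\hat a-a|)$. The variable $e$ is defined whether or not the algorithm chooses these blocks. Apply Lemma~\ref{lem:sampling} for each $z$, conditionally on the history before the particles of time $s-1$ are drawn. Minkowski's integral inequality then gives
\[
\|e\|_{L^p}\le Ck\Gamma^2W\sqrt{p/N}.
\]
If these blocks are chosen, then $\check\pi_s^K\propto\hat a\varsigma$ and $\bar\pi_s^K\propto a\varsigma$ by \eqref{eq:blockstep}. In that case
\[
\|\check\pi_s^K-\bar\pi_s^K\|\le2\varsigma(|\hat a-a|)/\varsigma(a)\le e .
\]

By \eqref{eq:H}, the last block of a node at depth $t$ belongs to a deterministic family of at most $H(k\Delta H)^t$ sets. Each of these lies in at most $H^{k\Delta}$ configurations. So $E_t$ is bounded by the maximum of a deterministic collection of $M$ variables $e$, where $\log M\le Ck(t+1)\log(2H)$. The $L^2$ norm of this maximum is at most $M^{1/p}\max\|e\|_{L^p}$. Take $p=2+\log M$.
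\end{proof}

The next lemma is deterministic. It holds for every realisation of the particles and the partitions.

\begin{lemma}[Stability under Block Perturbations]\label{lem:stability}
There is $\rho<1$, depending only on $\varepsilon$, $\delta$ and $\Delta$, such that
\[
\|\bar\pi_n-\tilde\pi_n\|_v\le Ck^{3/2}\Gamma^2\sum_{t=0}^{n-1}\rho^tE_{t+1}.
\]
\end{lemma}

\begin{proof}
For $K\in\mathcal K_s$ define
\[
\chi_{s,K}(z)=\log\frac{\int p^K(x,z)\,\check\pi_{s-1}(dx)}{\int p^K(x,z)\,\bar\pi_{s-1}(dx)}.
\]
By \eqref{eq:blockstep}, $\bar\pi_s^K\propto e^{\chi_{s,K}}(\tilde{\mathsf F}_s\bar\pi_{s-1})^K$. Add the potential $\chi_{s,U_s}$ on the variables of each node $(U_n,\dots,U_s)$ with $s\ge1$. The induction in Lemma~\ref{lem:tree} shows that the root marginal of this enlarged field is $\bar\pi_n^{K_n(v)}$.

Let $\xi_t$ be the largest supremum norm of the added potentials at depth $t$. Both integrals in $\chi_{s,K}$ are at least $\Gamma^{-1}$. Their integrand is at most $\Gamma$ and involves at most $k\Delta$ blocks of $\mathcal K_{s-1}$. Hence
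\begin{equation}\label{eq:xi}
\xi_t\le k\Delta\Gamma^2E_{t+1}.
\end{equation}

Put $\lambda'=(\lambda+\delta^2)/2$ and $\xi_*=(\lambda'-\lambda)/\sqrt k$. Choose $\rho\in(\tau,1)$ such that $\lambda'(\rho+\tau)/(\rho-\tau)\le\rho$. We apply Proposition~\ref{prop:influence} with $\lambda'$ and $\rho$, and we call its constant $c'$. A path from the root to depth $t$ has at least $t$ steps, so its weight is at most $\rho^t$.

Let $T$ be the smallest depth with $\xi_T>\xi_*$, and put $T=n+1$ if there is none. If $T=0$, then $\|\bar\pi_n-\tilde\pi_n\|_v\le2\xi_0/\xi_*$. Otherwise, pin all variables of depth at least $T$, if there are any. Since $\alpha_{k-1}\le\sqrt k$, the pinned enlarged field is $\lambda'$-admissible. Let $f$ be a function of the root variable at $v$, with $|f|\le1$.

First keep the pinned values fixed, and multiply all added potentials by a common factor that decreases from $1$ to $0$. The sum of the added potentials at depth $t$ changes by at most $2\xi_t$ when one variable changes. By \eqref{eq:cov}, the expectation of $f$ changes in total by at most $c'\sum_{t<T}\rho^t\xi_t$.

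Next suppose that $T\le n$, and change the pinned values in the field without added potentials. This multiplies the density by a constant times $e^\Psi$, where $\Psi$ is a sum of one function of each variable at depth $T-1$. Each of these functions is bounded by $2(\eta+J)$. Multiplying $\Psi$ by a factor in $[0,1]$ affects only the reference measures. By \eqref{eq:cov}, the expectation of $f$ changes by at most
\[
2c'(\eta+J)\rho^{T-1}\le C\rho^T\xi_T/\xi_* .
\]

The numbers $\bar\pi_n(f)$ and $\tilde\pi_n(f)$ are averages of the pinned expectations in the enlarged field and in the original tree field, respectively. In all cases, therefore, $\|\bar\pi_n-\tilde\pi_n\|_v\le C\sqrt k\sum_t\rho^t\xi_t$. Now use \eqref{eq:xi}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:variance}}

Let $f$ be a function of $x^v$ with $|f|\le1$. Then
\[
|\hat\pi_n(f)-\tilde\pi_n(f)|\le|\hat\pi_n(f)-\check\pi_n(f)|+E_0+\|\bar\pi_n-\tilde\pi_n\|_v .
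\]
For the first term, apply Lemma~\ref{lem:sampling} with $l=1$ and $p=2+\log H$ to each of the at most $H$ members of $\mathcal B_n$ that contain $v$. Taking the maximum shows that this term has $L^2$ norm at most $CW\sqrt{\log(2H)/N}$. By Lemmas~\ref{lem:maximal} and~\ref{lem:stability}, the sum of the other two terms has $L^2$ norm at most
\[
Ck^3\Gamma^4W\sqrt{\frac{\log(2H)}N}\sum_{t\ge0}\rho^t\sqrt{t+2}.
\]
The series converges, and the theorem follows. \qed

\section{Proof of the Optimality Statements}

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{Parameters.} The largest eigenvalue of the matrix $(\tau^{|s-s'|})_{0\le s,s'<n}$ is at least its average row sum. As $n\to\infty$, that average tends to $(1+\tau)/(1-\tau)=\delta^{-2}$. We can therefore fix $n$ and $\sigma\in(0,1)$ such that $c\sigma\sqrt{2/\pi}$ times this eigenvalue exceeds $1$. If $\delta=1$, we take $n=1$. The eigenvalue has a positive eigenvector $y$, and $\erf(x/\sqrt2)\sim\sqrt{2/\pi}\,x$ as $x\to0$. After multiplying $y$ by a small constant, we have
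\begin{equation}\label{eq:unstable}
c\sigma\sum_{s'}\tau^{|s-s'|}\erf(y_{s'}/\sqrt2)>y_s\qquad(0\le s<n).
\end{equation}
Put $t=1-\varepsilon=c\Delta^{-3/2}$, and let $D$ be the largest odd integer not exceeding $\Delta-2$.

\emph{The model.} The root $v$ of the tree has a single child $o$, which is a \emph{spin} of level $0$. Each spin of level $j<L$ has $D$ children, called \emph{checks}. Each of these checks has $D$ children, which are spins of level $j+1$. The spins of level $L$ have the one-point state space $\{+1\}$, with $p=q=1$. All other sites have state space $\{-1,+1\}$, and their dynamics are as follows.
\begin{itemize}
\item A spin $w$ of level less than $L$ has $p^w(x,z)=q^w(x^w,z)=e^{Jx^wz}$, where $\psi^w$ gives mass $1/(2\cosh J)$ to each point.
\item A check $u$ with parent $w_0$ and children $w_1,\dots,w_D$ has $p^u(x,z)=1+tz\,x^{w_0}\maj(x^{w_1},\dots,x^{w_D})$. Here $\maj$ is the majority sign, $\psi^u$ is the uniform probability measure, and $q^u=1$.
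\item The root has $p^v(x,z)=1+tzx^o$, again with the uniform probability measure and $q^v=1$.
\end{itemize}
All neighbourhoods have at most $\Delta$ sites, and \eqref{eq:A} holds. Each check is observed through the density $1+\sigma zY$ with respect to the uniform law of a sign $Y$, and all these observations equal $+1$. At the other sites $g=1$. Thus $\kappa=1-\sigma$. The initial law is uniform.

\emph{The blocked filter.} Let $K$ be the set of sites within distance $2L-1$ of $v$, and always use the partition $\{K,V\setminus K\}$. Then $\ell_s(v)=L$. The transitions in $K$ depend only on spins of level less than $L$, and these all lie in $K$. So $\tilde\pi_n^K$ is the exact filter of the model restricted to $K$. That model is invariant under changing the signs of $v$ and of all its spins. Hence $\tilde\pi_n(x^v)=0$.

\emph{The exact filter.} Consider the trajectory $x=(x_0,\dots,x_{n-1})$ of a spin of level $j$. Let $P_j$ be its law given the observations at its descendants up to time $n$, and let $m_{j,s}=P_j(x_s)$. Thus $m_{L,s}=1$. For $j<L$, the prior law $P$ of the trajectory satisfies $P(x_s)=0$ and $P(x_sx_{s'})=\tau^{|s-s'|}$. Integrating out the checks and their subtrees gives
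\[
P_j(dx)\propto\Phi(x)^DP(dx),\qquad\Phi(x)=\mathbf E\prod_{s=0}^{n-1}\big(1+t\sigma x_s\maj_s\big).
\]
Here $\maj_s$ is the majority at time $s$ of $D$ independent trajectories with law $P_{j+1}$.

Let $G_D(m)$ be the expected majority of $D$ independent signs with mean $m$. In what follows, the implied constants depend only on $n$ and $c$. We have
\[
\Phi(x)=1+t\sigma\sum_sx_sG_D(m_{j+1,s})+O(t^2).
\]
Since $Dt=O(\Delta^{-1/2})$, it follows that
\[
\Phi(x)^D=1+Dt\sigma\sum_sx_sG_D(m_{j+1,s})+O(\Delta^{-1}).
\]
Integrating against $P$ and normalising, we obtain, uniformly in $j$ and $L$,
\begin{equation}\label{eq:recursion}
\sqrt\Delta\,m_{j,s}=c\sigma\sum_{s'}\tau^{|s-s'|}G_D(m_{j+1,s'})+O(\Delta^{-1/2}).
\end{equation}

The function $G_D$ is increasing, and $G_D(x/\sqrt\Delta)\to\erf(x/\sqrt2)$ as $\Delta\to\infty$ by the central limit theorem. For all large $\Delta$, \eqref{eq:unstable} and \eqref{eq:recursion} therefore show that the inequalities
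\[
m_{j,s}\ge y_s/\sqrt\Delta\qquad(0\le s<n)
\]
pass from level $j+1$ to level $j$. They hold at level $L$, so they hold at level $0$. Consequently
\[
\|\pi_n-\tilde\pi_n\|_v\ge\pi_n(x^v)=t\,m_{0,n-1}\ge t\,y_{n-1}/\sqrt\Delta\triangleq a,
\]
and $a$ does not depend on $L$.

If $\delta=1$, the spins of level less than $L$ are redrawn independently and uniformly at every step. They have this law under both filters at every positive time. So the computation for $n=1$ applies at every time $n\ge2$, whatever the initial state. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}

(a) Put $t=1-\varepsilon^{1/(\Delta+1)}$. The state $z^u$ at site $u$ consists of signs $\sigma^u$, $\omega^u$ and $\zeta^{uw}$ for $w\in N(u)$, and $\psi^u$ is the uniform probability measure. Write $\sigma_-^w$ for the first coordinate of the previous state $x^w$, and let
\[
p^u(x,z^u)=(1+t\omega^u\sigma_-^u)\prod_{w\in N(u)}(1+t\zeta^{uw}\sigma_-^w).
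\]
Then \eqref{eq:A} holds with $q^u=1$. Each $\zeta^{uw}$ is observed independently through the density $1+\frac12\zeta^{uw}Y$, and all observations equal $+1$.

Let $s\ge2$. Under both filters, the signs $\sigma^w$ at time $s-1$ are independent and uniform. Conditioning on the time-$s$ observations in a set $K$ multiplies their law by $\prod_{u\in K}\prod_{w\in N(u)}(1+t\sigma_-^w/2)$. With $a=\artanh(t/2)$, this gives
\[
\pi_s(\omega^v)=t\tanh\big(a|N(v)|\big),\qquad\tilde\pi_s(\omega^v)=t\tanh\big(a|N(v)\cap K_s(v)|\big).
\]
Condition \eqref{eq:cond} implies $\eta<1/2$. Hence $\eta/(2(\Delta+1))\le t\le\eta/(\Delta+1)$, $t/2\le a\le t$ and $a\Delta\le1/2$. The slope of $\tanh$ on $[0,1/2]$ is at least $1/2$. Whenever $v\in\partial K_s(v)$, the bias at $v$ is therefore at least
\[
\frac{ta}{2}\ge\frac{\eta^2}{16(\Delta+1)^2}.
\]
By the definition of $h_k$, applied to the empirical law of the partitions in the window, some site is on a border for at least a fraction $h_k$ of the $m$ times. This proves (a).

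(b) The minimum defining $h_k$ is a finite linear programme with integer coefficients, so it is attained at a rational law. List the partitions with multiplicities proportional to this law, and repeat the list periodically. Every site is then on a border for at most a fraction $h_k$ of each period.

If $\ell_j(v)=\ell$, a shortest path from $v$ out of its block contains a border site within distance $(2\ell-1)r$ of $v$. By a union bound, the fraction of times $j$ with $\ell_j(v)=\ell$ is at most $\min\{1,b_\ell h_k\}$. Now apply Corollary~\ref{cor:cyclic}. \qed

\end{document}
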